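\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Locating change-points with one inequality: a short consistency proof for Wild Binary Segmentation 2 and steepest-drop model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency proofs for Wild Binary Segmentation 2 (WBS2) and its relatives usually rest on a detailed study of the noiseless CUSUM curve over intervals with several change-points. This article gives a proof that needs no such study. Its main ingredient is an inequality valid for every data vector: around the best split of an interval, each window inherits a share of the difference in means proportional to its length. The best split therefore cannot lie deep inside a stretch on which the signal is constant. One induction then yields Fryzlewicz's theorems on the WBS2 solution path and on ``Steepest Drop to Low Levels'' (SDLL) model selection, under the original assumptions, with the original rates and with a smaller bound on the probability of failure. The proof is elementary and quotes no earlier result.
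\end{abstract}

\section{Introduction}
\label{sec:intro}

Recursive splitting at the maximum of a CUSUM statistic is a standard way of finding change-points in genomic, economic and environmental data. Its theory is usually developed in the model
\begin{equation}
\label{eq:model}
X_t = f_t + \varepsilon_t, \quad t = 1, \ldots, T,
\end{equation}
where $\varepsilon_t$ is noise and the non-random signal satisfies $f_t \neq f_{t-1}$ exactly when $t$ is one of the points $\eta_1 < \cdots < \eta_N$. Both $N$ and the $\eta_i$ are to be estimated.

\citet{f20} proposes the WBS2.SDLL procedure for this problem. The main result of that paper comes in two parts: Theorem 3.1, on the WBS2 solution path, and Theorem 3.2, on the consistency of the model selected from it by SDLL. The hard step is to show that each split falls close to a new change-point. For this step, the paper refers to the proof of Theorem 3.2 in \citet{f14}, which concerns Wild Binary Segmentation (WBS).

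That line of argument goes back to \citet{v92}, who describes the shape of the CUSUM curve of a noiseless step function. \citet{wyr20} report errors in the proof in \citet{f14} and give a repaired analysis, for intervals no longer than a fixed multiple of the minimum spacing. \citet{ws18} analyse a high-dimensional version of WBS using Venkatraman's description and a further lemma on the decay of the curve away from a change-point. \citet{ck22} obtain a comparable result for a version of WBS2. The closest statement to ours is Theorem 2.1 of \citet{cf24}, which treats WBS2 with deterministically chosen intervals and dependent noise, and bounds the error at each change-point in terms of its own jump. To our knowledge, all of these analyses locate the empirical maximiser by comparing it with a peak of the noiseless curve.

Our aim is to prove both theorems of \citet{f20} without this comparison. We use only the fact that the chosen split is optimal for the observed data. Section \ref{sec:motiv} states the inequality that expresses this. Section \ref{sec:wbs2} recalls the procedure, states the theorems and relates our argument to earlier ones. Section \ref{sec:disc} discusses its limits. Complete proofs are in the Appendix.

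\section{Motivation}
\label{sec:motiv}

\subsection{The CUSUM statistic}

Write $(s,e] = \{s+1, \ldots, e\}$, and let $\bar{x}_{s,e}$ be the mean of a vector $x \in \mathbb{R}^T$ over $(s,e]$. For integers $0 \le s < b < e \le T$, define the gap, the weight and the CUSUM by
\[
G_x(s,b,e) = \bar{x}_{s,b} - \bar{x}_{b,e}, \qquad
w(s,b,e) = \sqrt{\frac{(b-s)(e-b)}{e-s}}, \qquad
\tilde{x}(s,b,e) = w(s,b,e)\, G_x(s,b,e).
\]
We will use the elementary bounds
\begin{equation}
\label{eq:basic}
\tfrac{1}{2}\min(b-s, e-b) \le w^2 \le \min(b-s, e-b), \qquad w \le \tfrac{1}{2}T^{1/2}, \qquad |\tilde{x}(s,b,e)| \le \|x\|_2,
\end{equation}
where $w = w(s,b,e)$. The last holds because the CUSUM is a linear form whose squared coefficients sum to one.

\subsection{Issues affecting the usual argument}
\label{sec:issues}

WBS2 splits at the largest absolute CUSUM found over many intervals, and the winning interval may contain several change-points. To compare the winning split with a peak of $b \mapsto |\tilde{f}(s,b,e)|$, one needs three things.
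\begin{enumerate}
\item A description of this curve between change-points, which shows that its peaks are at change-points.
\item A lower bound on how fast the curve falls away from a high peak.
\item A bound on the difference between the noise contributions at two nearby splits, which must shrink with their distance. A uniform bound on the noise CUSUMs is too crude for this comparison to give the logarithmic rate.
\end{enumerate}

\subsection{An inequality for the best split}

The following proposition replaces all three.

\begin{prop}
\label{prop:key}
Let $x$ be any vector, and let $b$ maximise $|\tilde{x}(s,t,e)|$ over $s < t < e$. For all integers $u, v$ with $s \le u < b < v \le e$,
\[
|G_x(u,b,v)| \ge \frac{v-u}{2(e-s)}\, |G_x(s,b,e)|.
\]
\end{prop}

The reason is geometric. Optimality places the centred partial sums of $x$ under a half-ellipse that touches them at $b$. The half-ellipse lies under a parabola that touches it at the same point. The partial sums must therefore bend at $b$ at least as much as the parabola does.

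We apply the proposition with $x = X$, taking $(u,v]$ to be the stretch around $b$ on which $f$ is constant. There $G_X(u,b,v)$ is a difference of two averages of pure noise. It can be large only if one of the averages has few terms, which puts $b$ close to $u$ or to $v$.

\section{Wild Binary Segmentation 2 and Steepest Drop to Low Levels}
\label{sec:wbs2}

\subsection{The WBS2 solution path}

\subsubsection{Computation of the solution path}

WBS2 has one parameter, $\tilde{M}$, and starts on the domain $(0,T]$. On a domain $(\ell, r]$ with at least two points, it does the following.
\begin{enumerate}
\item Draw $\tilde{M}$ sub-intervals with at least two points, independently and with uniformly chosen end-points. If there are at most $\tilde{M}$ such sub-intervals, take them all instead.\footnote{The pseudocode in the arXiv version of \citet{f20} leaves out two-point intervals, while its text and its count of intervals include them. We follow the text, since two-point domains could not otherwise be split.}
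\item Maximise $|\tilde{X}(s,b,e)|$ over these intervals $(s,e]$ and over $s < b < e$. Record an entry consisting of the winning split $b$ and the maximum value $\lambda$.
\item Repeat on $(\ell, b]$ and on $(b, r]$, with fresh draws.
\end{enumerate}
All we need from the sampling scheme is that, given the data and the earlier draws, each draw equals any specified sub-interval with three or more points with probability at least $T^{-2}$. The solution path $\tilde{\mathcal P}$ is the list of entries $(b_k, \lambda_k)$, sorted so that $\lambda_1 \ge \lambda_2 \ge \cdots$.

\subsubsection{Theoretical properties of the solution path}

Our conditions are those of \citet{f20}.

\begin{assumption}
\label{ass}
Put $\eta_0 = 1$, $\eta_{N+1} = T+1$ and $f'_i = |f_{\eta_i} - f_{\eta_i - 1}|$. For fixed positive constants $\sigma, \delta, \bar{f}, C$ and a fixed $\kappa > -1/2$:
\begin{enumerate}
\item[(a)] the $\varepsilon_t$ are independent $N(0, \sigma^2)$ variables;
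\item[(b)] $\eta_i - \eta_{i-1} \ge \delta T$ for $1 \le i \le N+1$;
\item[(c)] $\max_t |f_t| \le \bar{f}$;
\item[(d)] $f'_i \ge \underline{f}_T$ for $1 \le i \le N$, where $\underline{f}_T \ge C T^{\kappa}$.
\end{enumerate}
\end{assumption}

For a fixed $\Delta > 0$, set
\[
{\mathcal B} = \Big\{ (e-s)^{1/2} |\bar{\varepsilon}_{s,e}| \le \sigma \{2(1+\Delta)\log T\}^{1/2} \text{ for all } 0 \le s < e \le T \Big\},
\qquad \alpha_T = 1 - P({\mathcal B}).
\]

\begin{theorem}
\label{th:path}
In model (\ref{eq:model}), under Assumption \ref{ass}, WBS2 has the following properties.
\begin{enumerate}
\item[(i)] $\tilde{\mathcal P}$ has $T-1$ entries.
\item[(ii)] $\tilde{\mathcal P}$ is computed in $O(\tilde{M} J T)$ operations, where $J$ is the number of levels of the recursion at which a split is made.
\item[(iii)] Let $\tilde{\eta}_1 < \cdots < \tilde{\eta}_N$ be $b_1, \ldots, b_N$ in increasing order, and let ${\mathcal A}_T$ be the event that
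\begin{align*}
|\tilde{\eta}_i - \eta_i| &\le C_1 (f'_i)^{-2} \log T && (1 \le i \le N),\\
\lambda_k &\ge \tfrac{1}{3}\, \underline{f}_T (\delta T)^{1/2} && (1 \le k \le N),\\
\lambda_k &\le C_2 \log^{1/2} T && (N < k \le T-1).
\end{align*}
There are constants $C_1, C_2$, determined by $\Delta$ and the model constants $\sigma$ and $\delta$, such that for all large $T$ and every $\tilde{M} \ge 1$,
\begin{equation}
\label{eq:prob}
P({\mathcal A}_T) \ge 1 - \alpha_T - N (1 - \delta^2/9)^{\tilde{M}}.
\end{equation}
\end{enumerate}
\end{theorem}

This implies Theorem 3.1 of \citet{f20}. There the location bound has $\underline{f}_T$ in place of $f'_i$, and the factor $N$ in (\ref{eq:prob}) is replaced by the larger quantity
\begin{equation}
\label{eq:old}
\tfrac{1}{2} N(N+1) \{2 C_1 (\underline{f}_T)^{-2} \log T + 1\}^2.
\end{equation}
Since $N \le 1/\delta$, the last term in (\ref{eq:prob}) tends to zero whenever $\tilde{M} \to \infty$, however slowly. A union bound gives $\alpha_T \le T^{1-\Delta}$. Lemma 1 of \citet{y88} gives $\alpha_T \to 0$ for every $\Delta > 0$, but our proofs do not use it.

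\citet{f20} describes $C_1$ and $C_2$ as depending only on $\Delta$. This has to be read with $\sigma$ and $\delta$ held fixed. Dependence on $\sigma$ is forced by rescaling the data. Dependence on $\delta$ is forced by the next proposition, which plays no part in the proofs of the theorems.

\begin{prop}
\label{prop:delta}
Let $\sigma = 1$, $\Delta = 2$ and $\tilde{M} = T^2$. For every $C_1 > 0$ there are $\delta > 0$ and signals satisfying Assumption \ref{ass}, with $N = 2$ and $f'_1 = f'_2 = \underline{f}_T = \bar{f} = 1$, such that for all large $T$,
\[
P\Big( \min_{i=1,2} |b_1 - \eta_i| > C_1 \log T \Big) \ge T^{-1/2}.
\]
\end{prop}

If $C_1$ could be chosen free of $\delta$, then (\ref{eq:prob}), even with the factor (\ref{eq:old}), would make this probability $O(T^{-1})$.

\subsection{SDLL model selection}

\subsubsection{Methodology of SDLL}

Fix $\beta \in (0,1)$ and let $\zeta = \tilde{C} \hat{\sigma}_T (2 \log T)^{1/2}$, where $\hat{\sigma}_T$ is any estimator of $\sigma$. If $\lambda_1 < \zeta$, SDLL returns $\hat{N} = 0$. Otherwise, let $K+1$ be the number of entries with $\lambda_k \ge \beta\zeta$, and call $k \in \{1, \ldots, K\}$ \emph{eligible} if $\lambda_{k+1} \le \zeta$. Then $\hat{N}$ is the eligible $k$ with the largest ratio $\lambda_k / \lambda_{k+1}$, or $K+1$ if no $k$ is eligible. The estimates $\tilde{\eta}_1, \ldots, \tilde{\eta}_{\hat{N}}$ are $b_1, \ldots, b_{\hat{N}}$ in increasing order.

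\subsubsection{Theoretical properties of SDLL}

\begin{theorem}
\label{th:sdll}
In the setting of Theorem \ref{th:path}, fix $\theta > 0$ and a constant $\tilde{C} \ge (1+\theta) C_2 / (2^{1/2}\sigma)$. Let $\Theta = \{ (1+\theta)^{-1} < \hat{\sigma}_T / \sigma < 1 + \theta \}$, and let ${\mathcal E}_T$ be the event that
\[
\hat{N} = N \quad \text{and} \quad |\tilde{\eta}_i - \eta_i| \le C_1 (f'_i)^{-2} \log T \quad (1 \le i \le N).
\]
For all large $T$ and every $\tilde{M} \ge 1$,
\[
P({\mathcal E}_T) \ge 1 - \alpha_T - N (1 - \delta^2/9)^{\tilde{M}} - P(\Theta^c).
\]
\end{theorem}

For the same two reasons as before, this implies Theorem 3.2 of \citet{f20}.

\subsection{The present proof vs earlier proofs}

None of the three items in Section \ref{sec:issues} appears in our proof. We never maximise the noiseless CUSUM, and we do not distinguish cases by the number of change-points in the winning interval. The noise enters only through one uniform bound on its CUSUMs. The logarithmic rate comes out directly, with no preliminary rate to refine. We also charge the probability of an unlucky draw to each call as it occurs, which avoids the union bound over possible domains that produces (\ref{eq:old}).

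The remaining ideas have precedents. Induction over domains whose ends lie near change-points is the usual scheme for binary segmentation \citep{v92}. Bounding the winning CUSUM from below by means of an isolating interval is the idea behind WBS \citep{f14}. Jump-specific error bounds appear in \citet{wyr20} and \citet{cf24}, and the former paper controls the leftover pieces of detected change-points much as our Step 1 does. Proposition \ref{prop:key} is a quantitative relative of Venkatraman's result that the noiseless CUSUM peaks at a change-point. It is also related to the known link between optimal splits and the convex hull of the partial sums, which \citet{refr23} use for fast computation. We have not seen the inequality itself, or its use for localisation, elsewhere.

\section{Discussion}
\label{sec:disc}

Gaussianity serves only to make $\alpha_T$ small, so both theorems hold as stated for any noise that is independent of the interval sampling mechanism. On the other hand, we have chosen brevity over sharp constants. Our $C_1$ is of order $\delta^{-7}$, whereas the proof of Proposition \ref{prop:delta} forces only the order $\delta^{-2}$. Like the theorems they reprove, our results concern spacings proportional to $T$. For shrinking spacings, see \citet{ws18}, \citet{wyr20} and \citet{ck22}.

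\appendix

\section{Proofs}

{\bf Proof of Proposition \ref{prop:key}.}

Replacing $x$ by $-x$ if necessary, assume $d = G_x(s,b,e) \ge 0$. For $s \le t \le e$, put
\[
D(t) = \sum_{i=s+1}^{t} (x_i - \bar{x}_{s,e}), \qquad q(t) = \frac{(t-s)(e-t)}{e-s}.
\]
Both vanish at $s$ and $e$, and in between $D(t) = q(t) G_x(s,t,e) = q(t)^{1/2}\, \tilde{x}(s,t,e)$. By the optimality of $b$ and the inequality of arithmetic and geometric means,
\[
D(t) \le d \{q(b) q(t)\}^{1/2} \le \tfrac{1}{2} d \{q(b) + q(t)\},
\]
with equality throughout at $t = b$. Thus $H = D - \frac{1}{2} d q$ is largest at $b$, and
\[
0 \le \frac{H(b) - H(u)}{b-u} + \frac{H(b) - H(v)}{v-b} = G_x(u,b,v) - \frac{d\,(v-u)}{2(e-s)}. \tag*{$\square$}
\]

\vspace{10pt}

\noindent{\bf Proof of Theorem \ref{th:path}.}

{\em Part (i).} The recursion ends when all domains are singletons, so each of $1, \ldots, T-1$ is used as a split exactly once.

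\vspace{6pt}

{\em Part (ii).} With partial sums, scanning an interval takes time proportional to its length. The domains at one level are disjoint, so a level costs $O(\tilde{M}T)$. Sorting costs $O(T \log T)$, which is $O(JT)$ because $T \le 2^J$.

\vspace{6pt}

{\em Part (iii).} Put
\[
\tau = 2\sigma\{(1+\Delta)\log T\}^{1/2}, \qquad \gamma = \frac{\delta^3}{16}, \qquad L = \frac{5}{\gamma\,\delta^{1/2}}, \qquad \rho = \big(L\tau/\underline{f}_T\big)^2.
\]
By Assumption \ref{ass}(d), $\tau = o(\underline{f}_T T^{1/2})$. We may therefore take $T$ so large that
\begin{equation}
\label{eq:large}
\delta T \ge 6, \qquad L\tau \ge 2\bar{f}, \qquad \rho < \tfrac{1}{2}\gamma T, \qquad (2L+1)\tau \le \tfrac{1}{50}\, \underline{f}_T (\delta T)^{1/2}.
\end{equation}
Fix a realisation of the noise in ${\mathcal B}$, so that only the draws are random. By the Cauchy--Schwarz inequality, $w(s,b,e)\{(b-s)^{-1/2} + (e-b)^{-1/2}\} \le 2^{1/2}$. Hence
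\begin{equation}
\label{eq:noise}
|\tilde{\varepsilon}(s,b,e)| \le \tau \quad \text{for all } s < b < e.
\end{equation}

We index the change-points by $\nu_i = \eta_i - 1$, so that $f$ is constant on each $(\nu_{i-1}, \nu_i]$. For $1 \le i \le N$, say that an integer $a$ \emph{locates} $\nu_i$ if
\[
f'_i\, |a - \nu_i|^{1/2} \le L\tau.
\]
The end-points $\nu_0 = 0$ and $\nu_{N+1} = T$ are located only by themselves. In either case $|a - \nu_i| \le \rho < \delta T/4$. Call a domain $(\ell, r]$ \emph{regular} if $\ell$ locates $\nu_i$ and $r$ locates $\nu_j$ for some $i < j$, and call $\nu_{i+1}, \ldots, \nu_{j-1}$ its \emph{pending} change-points. Steps 1--3 concern one regular domain. Let $F$ be its largest pending jump size, with $F = 0$ if nothing is pending.

\vspace{6pt}

{\em Step 1: an upper bound.} On $(\ell, r]$, the signal is the sum of three vectors. The first has only the pending jumps, so its gaps are at most $NF$ in absolute value. The second equals $\pm f'_i$ on $(\ell, \nu_i]$ and the third equals $\pm f'_j$ on $(\nu_j, r]$; they vanish elsewhere, and either interval may be empty. By regularity, each of these two has Euclidean norm at most $L\tau$. So (\ref{eq:basic}) and (\ref{eq:noise}) give
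\begin{equation}
\label{eq:upper}
|\tilde{X}(s,b,e)| \le N F\, w(s,b,e) + (2L+1)\tau \qquad (\ell \le s < b < e \le r).
\end{equation}

\vspace{6pt}

{\em Step 2: a lower bound.} Suppose $F > 0$, and choose a pending $\nu_k$ with $f'_k = F$. Consider the intervals $(s', e']$ for which $\nu_k - s'$ and $e' - \nu_k$ both lie in $[\delta T/4, 3\delta T/4]$. They lie in the domain and contain no other change-point, so
\[
|\tilde{X}(s', \nu_k, e')| \ge F (\delta T/8)^{1/2} - \tau.
\]
There are at least $(\delta T/2 - 1)^2 \ge \delta^2 T^2/9$ of them, so the probability that none is drawn is at most $p = (1 - \delta^2/9)^{\tilde{M}}$. If one is drawn, then by (\ref{eq:large}) the winning triple $(s,b,e)$ satisfies
\begin{equation}
\label{eq:lower}
\lambda = |\tilde{X}(s,b,e)| \ge \tfrac{1}{3} F (\delta T)^{1/2}.
\end{equation}

\vspace{6pt}

{\em Step 3: if $F > 0$ and (\ref{eq:lower}) holds, then $b$ locates a pending change-point.} Comparing (\ref{eq:upper}) with (\ref{eq:lower}) and using (\ref{eq:large}), we get $N w(s,b,e) \ge (\delta T)^{1/2}/4$. Since $N \le 1/\delta$, (\ref{eq:basic}) gives
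\begin{equation}
\label{eq:balance}
\min(b-s, e-b) \ge \gamma T.
\end{equation}
We claim that $|b - \nu_m| \le (L\tau/F)^2$ for some $m$. This is trivial if $b$ is one of the $\nu_m$. Otherwise, let $u < b < v$ be the neighbours of $b$ in the set $\{s, e, \nu_1, \ldots, \nu_N\}$. Then $v - u \ge \gamma T$: this follows from (\ref{eq:balance}) if $u = s$ or $v = e$, and from Assumption \ref{ass}(b) if not. Since $f$ is constant on $(u,v]$, (\ref{eq:noise}) and Proposition \ref{prop:key} yield
\[
\tau \ge |\tilde{X}(u,b,v)| \ge w(u,b,v) \cdot \frac{\gamma}{2} \cdot \frac{\lambda}{w(s,b,e)} \ge w(u,b,v) \cdot \frac{\gamma\, \delta^{1/2} F}{3},
\]
where the last step uses (\ref{eq:lower}) and $w(s,b,e) \le T^{1/2}/2$. Therefore
\[
\min(b-u, v-b) \le 2\, w(u,b,v)^2 \le \frac{18\,\tau^2}{\gamma^2 \delta F^2} \le (L\tau/F)^2 \le \rho.
\]
By (\ref{eq:balance}), the nearer of $u$ and $v$ is neither $s$ nor $e$. This proves the claim.

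As $2\rho < \gamma T$, (\ref{eq:balance}) also gives $\nu_i \le s + \rho < \nu_m < e - \rho \le \nu_j$. So $\nu_m$ is pending. Hence $f'_m \le F$, and the claim shows that $b$ locates $\nu_m$.

\vspace{6pt}

{\em Step 4: induction.} Start the recursion on a regular domain with $n$ pending change-points. We show that, with probability at least $1 - np$,
\begin{itemize}
\item $n$ of the recorded entries have values at least $\underline{f}_T (\delta T)^{1/2}/3$, and their splits locate the $n$ pending change-points, one each;
\item all other entries have values at most $(2L+1)\tau$.
\end{itemize}
For $n = 0$, this is (\ref{eq:upper}) with $F = 0$. For $n \ge 1$, Steps 2 and 3 show that, except with probability at most $p$, the first entry is large enough and locates a pending change-point. The two new domains are then regular and share the other $n-1$ pending change-points between them. Their draws are fresh, so by induction they add at most $(n-1)p$ to the probability of failure.

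Apply this to $(0,T]$, for which $n = N$. By (\ref{eq:large}), the $N$ large entries come first after sorting. Since $\rho < \delta T/4$, their splits lie in the same order as the change-points they locate. Since $f'_i \le 2\bar{f} \le L\tau$,
\[
|\tilde{\eta}_i - \eta_i| \le 1 + (L\tau/f'_i)^2 \le 2 (L\tau/f'_i)^2.
\]
Thus, for each realisation of the noise in ${\mathcal B}$, the event ${\mathcal A}_T$ has probability at least $1 - Np$, with
\[
C_1 = 8 L^2 \sigma^2 (1+\Delta), \qquad C_2 = 2(2L+1)\,\sigma (1+\Delta)^{1/2}.
\]
Averaging over the noise gives (\ref{eq:prob}). \hfill$\square$

\vspace{10pt}

\noindent{\bf Proof of Theorem \ref{th:sdll}.}

It suffices to show that $\hat{N} = N$ on ${\mathcal A}_T \cap \Theta$. On this event, the choice of $\tilde{C}$ gives $\lambda_{N+1} < \zeta$, which settles the case $N = 0$. Let $N \ge 1$. Since $\zeta = O(\log^{1/2} T)$ on $\Theta$, we have $\lambda_N > \zeta/\beta$ for large $T$. Hence $K + 1 \ge N$, and the eligible indices are exactly those with $N \le k \le K$. If there are none, then $\hat{N} = K + 1 = N$. Otherwise
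\[
\lambda_N / \lambda_{N+1} > 1/\beta > \lambda_k / \lambda_{k+1} \qquad (N < k \le K),
\]
because $\beta\zeta \le \lambda_{k+1} \le \lambda_k < \zeta$ for such $k$. Again $\hat{N} = N$. \hfill$\square$

\vspace{10pt}

\noindent{\bf Proof of Proposition \ref{prop:delta}.}

Choose $\delta < 1/4$ with $16\delta^2 C_1 < 1/2$. Let $\nu_1 = \lfloor (1-\delta)T/2 \rfloor$ and $\nu_2 = T - \nu_1$, and let $f$ take the values $-1, 0, 1$ on $(0,\nu_1]$, $(\nu_1,\nu_2]$, $(\nu_2,T]$. Put $h = \lceil C_1 \log T \rceil + 1$ and $E = \{ |b_1 - \nu_i| > h \text{ for } i = 1,2 \}$. It suffices to show that $P(E) \ge T^{-1/2}$.

Form $f^*$ by changing $f$ to $-2\delta$ on $(\nu_1, \nu_1 + 2h]$ and to $2\delta$ on $(\nu_2 - 2h, \nu_2]$. Write $P^*$ for probability when $X = f^* + \varepsilon$. We first show that $P^*(E) \to 1$. Assume that ${\mathcal B}$ holds, and that the noise averages over $(a, \nu_1 + 2h]$ for $|a - \nu_1| \le h$, and over $(\nu_2 - 2h, a]$ for $|a - \nu_2| \le h$, are all at most $\delta/2$ in absolute value. This has probability tending to one, by $\alpha_T \le T^{-1}$ and the strong law of large numbers.

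All intervals are examined, so the triple $(s,b,e)$ of the top entry maximises $|\tilde{X}|$ globally. Splitting $(0,T]$ in the middle shows that $\lambda_1 \ge \{1 - \delta - o(1)\} T^{1/2}$. Also $\lambda_1 \le 2 w(s,b,e) + \tau$, since $|f^*_t| \le 1$. With (\ref{eq:basic}), these bounds give, for large $T$,
\[
|G_X(s,b,e)| \ge 2(1-\delta) - o(1), \qquad \min(b-s, e-b) \ge T/9.
\]
Suppose that $|b - \nu_1| \le h$, and put $v = \nu_1 + 2h$, so that $b < v < e$. Then $\bar{X}_{s,b} = -1 + o(1)$ and $-1 - \delta/2 \le \bar{X}_{b,v} \le -3\delta/2$. Hence
\[
|G_X(s,b,v)| \le 1 - \tfrac{3}{2}\delta + o(1) < \tfrac{1}{2} |G_X(s,b,e)|,
\]
so $\bar{X}_{b,v}$ is strictly nearer to $\bar{X}_{s,b}$ than to $\bar{X}_{b,e}$. In the two-level least-squares fit on $(s,e]$, moving the break from $b$ to $v$ while keeping both levels therefore lowers the residual sum of squares. This contradicts the optimality of $b$, because the smallest residual sum of squares with a break at $t$ is a constant minus $\tilde{X}(s,t,e)^2$. The case $|b - \nu_2| \le h$ is symmetric, so $P^*(E) \to 1$.

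Finally, the likelihood ratio $dP^*/dP$ has second moment $\exp(\|f^* - f\|_2^2) = \exp(16\delta^2 h)$ under $P$. By the Cauchy--Schwarz inequality, $P(E) \ge P^*(E)^2 \exp(-16\delta^2 h) \ge T^{-1/2}$ for large $T$. \hfill$\square$

\end{document}
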